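# Route Rigidity: Endpoints Determine the Route of a Schrödinger Bridge Exactly in Hyperbolic Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

A Schrödinger bridge reconstructs unobserved motion from a reference process, and that reference is never known exactly. Hyperbolic geometry has been proposed as a bias toward tree-like motion, with no guarantee that the bias survives a learned drift or state cost. We determine when it does. On a manifold of bounded geometry, consider bridges of duration $T$ that travel above a fixed speed. If the manifold is Gromov hyperbolic, all bounded time-independent references give the same route, up to $O(\log T)$. If it is not, every such reference is fragile: for suitable endpoints, state costs of size $\varepsilon$ defeat any prediction of the route by order $\varepsilon^2T$. Thus no such reference can substitute for negative curvature. For time-dependent references, and for the hyperbolic coordinate of a product, the loss of rigidity is exponentially small. At small noise, a state cost of oscillation $w^2/2$ can displace a unit-time bridge of length $L$ by exactly $w/2$ in flat space, and by exactly $(w/2)e^{-L/w}$ in the limit of strong negative curvature. Our bounds cover hard and soft endpoint constraints and approximate optimizers. For a localized source, they show that the terminal marginal determines the tree of routes and the mass on its branches.

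## 1 Introduction

Trajectory inference asks where a population went between two observations. Snapshots do not answer this question (Weinreb et al., 2018). A Schrödinger bridge (SB) supplies an answer by choosing the path law closest in relative entropy to a reference (Léonard, 2014). The answer is useful only insofar as it does not depend on errors in that reference.

HyRef-SB (Anonymous, 2026) proposes that geometry can carry part of this burden. It places a learned drift and a state cost on a hyperbolic–Euclidean product, expecting negative curvature to organize paths into branches. Its ablations credit both curvature and reference learning. Its analysis bounds entropies and computes the metric, but does not locate the paths. Two questions remain. Does curvature determine the route even when the reference is wrong? Could a well-chosen reference do the same in a space that is not hyperbolic?

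We make three contributions. First, we prove a dichotomy for time-independent references. Routes are rigid on every Gromov-hyperbolic manifold and fragile on every other one, whichever reference is used. Neither statement assumes symmetry or reversibility. Second, we prove a nonasymptotic bound for measurable time-dependent references on product manifolds, the setting of HyRef-SB. Third, we compute the worst-case effect of a state cost exactly, which shows that the leading term of that bound is sharp.

## 2 Related Work

**Bridges and references.** State costs enter generalized and twisted bridge matching (Liu et al., 2024; Noble et al., 2026). Conforti (2018) proves concentration of Euclidean bridges under convexity assumptions on a reciprocal characteristic. Arnaudon & Simon (2005) study concentration of the driftless Brownian bridge near a geodesic in pinched negative curvature, at fixed duration as the endpoints separate. We allow arbitrary bounded drifts and costs, and let the duration grow.

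**Action minimizers.** Boyland & Golé (1999), following Morse and Mather, show that fast minimizers of time-periodic Lagrangians on closed hyperbolic manifolds shadow geodesics. Lemma B.1 is a positive-noise version of their time-exchange argument. Khanin et al. (2005) show that bounded aperiodic potentials can accelerate minimizers logarithmically. Our inequality (3) is a differential form of their comparison of nested intervals, and our examples use moving wells as theirs do. Our extremal velocity is an extremal for the weak John–Nirenberg inequality (Vasyunin & Volberg, 2014).

**Hyperbolic potential theory.** Ancona (1987; 1990) controls Green functions, which describe bridges of unconstrained duration. Gouëzel (2014) and Ledrappier & Lim (2021) obtain long-time kernel asymptotics at fixed endpoints under a cocompact group action. An SB requires a prescribed duration and arbitrary endpoints. Our converse detects non-hyperbolicity through loop integrals, as in Wenger (2008). We know of no earlier characterization of hyperbolicity by stability of bridges.

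## 3 Preliminaries

Let $\mathcal M$ be a complete connected noncompact Riemannian manifold of dimension $n\ge2$, with $|\mathrm{sec}|\le c$ and injectivity radius at least $c^{-1/2}$. Write $[x,y]$ for a minimizing geodesic. The *deviation* of a path $X$ from $x$ to $y$ is the Hausdorff distance

$$\operatorname{dev}(X)=d_{\rm Haus}\big(X[0,T],[x,y]\big).$$

The manifold is *$\delta$-hyperbolic* if each side of every geodesic triangle lies within $\delta$ of the other two. It is *Gromov hyperbolic* if this holds for some $\delta>0$. The space $\mathbb H^n_c$ of curvature $-c$ is $c^{-1/2}$-hyperbolic, and every metric bi-Lipschitz to it is Gromov hyperbolic. The spaces $\mathbb R^n$ and $\mathbb H_c^m\times\mathbb R^k$, $k\ge1$, are not.

We use three facts about $\delta$-hyperbolic spaces (Bridson & Haefliger, 1999, III.H.1; Coornaert et al., 1990, Ch. 3).

- **(G1)** If $K^{-1}|t-s|-r\le d(X_s,X_t)\le K|t-s|+r$ for all $s,t$, then $\operatorname{dev}(X)\le C_K(\delta+r)$.
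- **(G2)** For $r=0$, it suffices that these inequalities hold when $|t-s|\le C_K\delta$.
- **(G3)** A path of length $\ell$ from $x$ to $y$ passes within $\delta(1+\log_2(1+\ell/\delta))$ of every point of $[x,y]$.

## 4 Geometric References and Their Bridges

### 4.1 Bounded references

A *reference* is a Borel drift $b(t,z)$ and a Borel state cost $V(t,z)$ with $\|b\|\le B$ and $0\le V\le A$. It is *autonomous* if neither depends on $t$. Let $R$ be the diffusion with generator $\frac{\sigma^2}{2}\Delta+b\cdot\nabla$, and define

$$p_{s,t}(x,y)\,\mathrm{vol}(dy)=\mathbb E_R\Big[e^{-\sigma^{-2}\int_s^tV(r,X_r)dr};\,X_t\in dy\ \Big|\ X_s=x\Big].$$

Let $R^{xy}$ be the Markov bridge of this kernel on $[0,T]$. In the autonomous case write $p_t=p_{0,t}$.

By *normalized units* we mean $\sigma=c=B=1$ and $T\in\mathbb N$. Rescaling length and time brings any setting to this form.

Only the size of a reference modulo endpoint factors matters. Suppose $b=b'+\nabla\phi$, where $\phi$ is smooth with bounded derivatives. By Girsanov's and Itô's formulas, $(b,V)$ has the same bridges as $b'$ with the state cost

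$$V+\partial_t\phi+b'\cdot\nabla\phi+\tfrac12\|\nabla\phi\|^2+\tfrac{\sigma^2}{2}\Delta\phi+\text{constant}.$$

A large drift that nearly solves a Hamilton–Jacobi equation therefore counts as a small reference.

### 4.2 Endpoint objectives

Let $\Phi\ge0$ be any functional of the joint endpoint law, possibly infinite, and set

$$\mathcal J(P)=\mathrm{KL}(P\|R)+\sigma^{-2}\mathbb E_P\int_0^TV\,dt+\Phi(P_{0T}).$$

This includes hard marginal constraints, kernel and Sinkhorn penalties, and fate losses.

**Proposition 4.1 (Transfer to optimizers).** *Suppose $\mathcal J(P)\le\inf\mathcal J+\Xi<\infty$. Let $\mathcal E$ be an event with $R^{xy}(\mathcal E)\le e^{-u}$ for $P_{0T}$-almost every $(x,y)$. Then $P(\mathcal E)\le(\Xi+\log2)/u$. If $\Xi=0$, then $P(\mathcal E)\le e^{-u}$.*

The proof also applies to labeled laws with one reference per label. It therefore suffices to study $R^{xy}$.

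## 5 Theoretical Analysis: Geometry, Reference, and Route

Appendix A contains the common estimates. The three theorems below are proved in Appendices B, C, and D.

**Theorem 5.1 (Rigidity–fragility dichotomy).** *Work in normalized units. There are $v_0$ and $C$, depending only on $n$ and $A$, such that the following hold for every autonomous reference.*

*(i) Let $\mathcal M$ be $\delta$-hyperbolic. If $v=d(x,y)/T\ge v_0$ and $1+\log T\le u\le T$, then*

$$R^{xy}\big(\operatorname{dev}(X)>C(\delta+vu)\big)\le e^{-u}.$$

*(ii) Suppose $\mathcal M$ is not Gromov hyperbolic, and fix $v\ge v_0$. There are $\theta>0$ and arbitrarily large $T$ with the following property. For each $\varepsilon\in(0,1]$ with $\theta\varepsilon^2T\ge\log T$, there are $x,y$ with $vT\le d(x,y)\le2vT$ such that, for every nonempty $\Gamma\subset\mathcal M$, some Lipschitz $W:\mathcal M\to[0,\varepsilon]$ satisfies*

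$$R^{xy}_{W}\big(d_{\rm Haus}(X[0,T],\Gamma)>\theta\varepsilon^2T\big)>\tfrac14 .$$

*Here $R_W^{xy}$ is the bridge of the reference $(b,V+W)$.*

The predicted route $\Gamma$ in (ii) need not be a geodesic. It may depend on the reference, the endpoints, and the duration. Changing the reference therefore cannot restore stability.

The threshold $v_0$ asks the bridge to be fast relative to its reference. For smooth coefficients, an intrinsic condition can replace it. Define

$$G_\lambda(x,y)=\int_0^\infty e^{\lambda t}p_t(x,y)\,dt,\qquad m_\lambda(x,y)=\partial_\lambda\log G_\lambda(x,y).$$

Let $\lambda_0\ge0$ be the supremum of those $\lambda$ for which $G_\lambda$ is finite off the diagonal.

**Theorem 5.2 (Strong references).** *Work in normalized units, with $\mathcal M$ Gromov hyperbolic and an autonomous reference. Assume that $b$, $V$, and the curvature tensor have bounded derivatives of all orders. For each $\lambda_*<\lambda_0$ there is $C$ such that, whenever $D=d(x,y)\ge1$, $T\le m_{\lambda_*}(x,y)$, and $1+\log T\le u\le T$,*

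$$R^{xy}\big(\operatorname{dev}(X)>C(1+D/T)u\big)\le e^{-u}.$$

If $\lambda_0>0$, the choice $\lambda_*=0$ covers every duration up to the reference's own mean travel time $m_0(x,y)$, however strong the drift.

We now allow time dependence and a second factor. The reference may couple the factors arbitrarily.

**Theorem 5.3 (Time-dependent references on products).** *Let $T=1$ and $\mathcal M=H\times\mathcal M'$, where $H$ is $\delta$-hyperbolic and $\mathcal M'$ may be a point. Choose $N\in\mathbb N$ with $\beta:=\sigma\sqrt N\ge\max(B,\sigma^2\sqrt c)$. There are $C_1,C$, depending only on $n$, such that with*

$$L_H=d(x^H,y^H),\qquad S=d(x,y)+\sqrt A+\beta,\qquad w^2=2A+C_1\beta S,$$

*the following holds for $1+\log N\le u\le N$. With $R^{xy}$-probability at least $1-e^{-u}$,*

$$\operatorname{dev}(X^H)\le\frac w2e^{-L_H/w}+C\delta\log\Big(2+\frac S\delta\Big)+\frac{CSu^3}{N}.$$

The second term reflects the curvature scale. For $u=1+\log N$, the third vanishes as $\sigma\to0$ at fixed $\beta$.

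**Corollary 5.4 (The terminal marginal determines the tree).** *Let $P$ minimize $\mathcal J$, with $d(X_0,o)\le r_0$ and $X_T\sim\mu_1$. Suppose one of the upper bounds above gives deviation at most $\rho$, with probability at least $1-e^{-u}$, for almost every endpoint pair. For a product, read all distances in $H$. Put $\rho'=\rho+r_0+\delta$ and $\mathsf m_z(r)=\mu_1\{y:d(z,[o,y])\le r\}$. Then, for all $z$ and $r$,*

$$\mathsf m_z(r-\rho')-e^{-u}\le P\Big(\min_td(X_t,z)\le r\Big)\le\mathsf m_z(r+\rho')+e^{-u}.$$

The function $\mathsf m_z$ depends on neither the reference nor the endpoint coupling.

## 6 Exact Displacement Laws

Take $T=1$, $b=0$, and $d(x,y)=L>0$. Let $\mathsf D(\mathcal M)$ be the supremum of all $r$ such that, for some continuous $V(t,z)\in[0,w^2/2]$, the probability $R^{xy}(\operatorname{dev}(X)>r)$ does not tend to zero as $\sigma\to0$. Define $\mathsf D_{\rm aut}$ likewise with autonomous $V$.

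**Theorem 6.1 (Worst-case effect of a state cost).** *For all $L,w>0$,*

$$\mathsf D(\mathbb R^n)=\frac w2,\qquad\lim_{c\to\infty}\mathsf D(\mathbb H_c^n)=\frac w2e^{-L/w},$$

*and*

$$\lim_{c\to\infty}\mathsf D_{\rm aut}(\mathbb H_c^n)=0\iff L\ge w .$$

Appendix E gives the proof. Strong curvature reduces the worst-case displacement by exactly the factor $e^{-L/w}$. For $L\ge w$, all of the remaining displacement is due to time dependence.

## 7 Discussion

The results concern where paths go. They do not identify timing or the endpoint coupling, and a learned reference remains relevant to both.

They are large-scale statements with dimension-dependent constants. The calibration in HyRef-SB keeps data within a few curvature radii, so our theorems do not explain its benchmark scores. They identify the regime in which its geometric premise holds. We do not claim that the power $\varepsilon^2$ in Theorem 5.1, or the dependence on $B$ in Theorem 5.3, is optimal.

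## 8 Conclusion

For fast bridges with autonomous references, Gromov hyperbolicity is necessary and sufficient for the route to be stable under changes of reference. Time dependence weakens this rigidity by an exponentially small amount, which we computed for state costs.

# Appendix

Appendix A shows that a bridge nearly minimizes energy on every time interval. Appendices B–C treat autonomous references, and Appendices D–E treat time dependence. We use normalized units in Appendices A–C.

## A Kernel and Path Estimates

Constants in this appendix depend only on $n$.

### A.1 Kernel bounds

**Lemma A.1.** *Let $d=d(x,y)$. For integers $k\ge1$ and for $0<t\le2$,*

$$-Ak-C(d+k)\le\log p_{s,s+k}(x,y)+\frac{d^2}{2k}\le C(d+k),\qquad p_{s,s+t}(x,y)\le Ct^{-n/2}e^{-d^2/8t}.$$

*Proof.* We may take $V=0$ and $s=0$. The parabolic Harnack inequality for the forward equation (Aronson & Serrin, 1967; Saloff-Coste, 1992) states that, for $0<t<t'\le\min(2t,t+2)$,

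$$p_{0,t}(x,z)\le p_{0,t'}(x,z')\exp\Big(C+\frac{Cd(z,z')^2}{t'-t}\Big).\tag{1}$$

The distance $r$ from a point satisfies $\Delta r\le(n-1)\coth r$, and the cut locus contributes a nonincreasing term to Itô's formula (Kendall, 1987). Applying that formula to $(t+r^2)^{1/2}$ for fixed $t\le4$ gives

$$\mathbb P_x\big(d(x,X_t)\ge r\big)\le\exp\big(-(r-C\sqrt t)_+^2/2t\big).\tag{2}$$

Take $t'=2t$ in (1), average over $z'\in B(y,\sqrt t)$, and use (2). This proves the last bound. Put $a=1/(2+d)$. Taking $t=1$, $t'=1+a^2$, and averaging over $B(y,a)$ proves the upper bound for $k=1$.

For the lower bound, let $t_1=1-a$ and add the drift $-(d/t_1)\nabla d(\cdot,y)$. With probability at least $3/4$, the Brownian motion driving $d(X,y)$ stays in $[-2,2]$. On that event, Itô's formula gives $d(X_{t_1},y)\le C$; apply it from the last visit to $B(y,1)$, or from time $0$ if there is none. On the same event, the density of the original law with respect to the new one is at least $\exp(-d^2/2t_1-4d)$. Hence

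$$\mathbb P_x\big(d(X_{t_1},y)\le C\big)\ge e^{-d^2/2-C(1+d)}.$$

Now apply (1) from $t_1$ to $1$.

For general $k$, the lower bound follows by chaining through unit balls centered at equally spaced points of $[x,y]$. For the upper bound, volume comparison gives

$$\sup_z\int e^{-C(1+d(z,z'))}dz'\le1$$

when $C$ is large. A chain of $k$ steps with total length $\ell$ has $\sum d_i^2\ge\ell^2/k$. Thus $p_{0,k}(x,y)\le\sup_{\ell\ge d}e^{-\ell^2/2k+C(\ell+k)}$, which suffices. ∎

### A.2 Excess energy

For a finite-energy curve $Y$ and $I=[s,t]$, define the mean speed and the *excess* by

$$\ell(I)=\frac1{|I|}\int_I\|\dot Y\|,\qquad e(I)=\int_I\|\dot Y\|^2-\frac{d(Y_s,Y_t)^2}{|I|}.$$

Let $I_a$ be increasing intervals with $|I_a|=a$, growing at one end at a time. Let $aF(a)$ be the distance between the positions at the ends of $I_a$. Since $|(aF)'|$ is at most the speed at the moving end,

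$$\frac{d}{da}e(I_a)\ge\big(aF'(a)\big)^2.\tag{3}$$

In particular, $e$ is monotone under inclusion. Also $\int_J(\|\dot Y\|-\ell(J))^2\le e(J)$, so

$$|\ell(I)-\ell(J)|\le\sqrt{e(J)/|I|}\qquad(I\subset J).\tag{4}$$

**Lemma A.2.** *Let $Y$ be the geodesic polygon through $X_0,X_1,\dots,X_T$, and let $u\ge1+\log T$. With $R^{xy}$-probability at least $1-e^{-u}/4$, every interval $I$ with integer ends and every integer $0\le j<T$ satisfy*

$$e(I)\le2A|I|+C\big(\ell(I)|I|+|I|+u\big),\tag{5}$$

$$\sup_{j\le t\le j+1}d(X_t,X_{j+1})\le C\big(d(X_j,X_{j+1})+\sqrt A+\sqrt u\big).\tag{6}$$

*Proof.* Condition on the positions at the ends of $I$, and let $d_i$ be the step lengths in $I$. By Lemma A.1, the interior positions have density at most

$$\exp\Big(-\tfrac12e(I)+A|I|+C\sum_i(1+d_i)\Big).$$

The volume bound above gives $\mathbb E\exp\big(\tfrac12e(I)-A|I|-C'\sum(1+d_i)\big)\le1$. So (5) fails for a given $I$ with probability at most $e^{-4u}$.

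Next condition on $X_j=z$ and $X_{j+1}=z'$, and stop when the distance to $z'$ is first at least $r\ge1$. Stopping occurs with probability at most

$$\frac{\sup\{p_{t,j+1}(q,z'):\ j\le t<j+1,\ d(q,z')\ge r\}}{p_{j,j+1}(z,z')}\le\frac{Ce^{-r^2/16}}{p_{j,j+1}(z,z')}.$$

This is at most $e^{-4u}$ when $r$ is the right side of (6). A union bound finishes the proof. ∎

### A.3 Proofs of Proposition 4.1 and Corollary 5.4

Let $\widetilde P=\int R^{xy}\,P_{0T}(dx,dy)$. The entropy chain rule gives $\mathcal J(P)=\mathcal J(\widetilde P)+\mathrm{KL}(P\|\widetilde P)$, so $\mathrm{KL}(P\|\widetilde P)\le\Xi$. Data processing gives $uP(\mathcal E)-\log2\le\Xi$. If $\Xi=0$, then $P=\widetilde P$.

For the corollary, $[X_0,X_T]$ and $[o,X_T]$ are within Hausdorff distance $r_0+\delta$. Hence the path is within Hausdorff distance $\rho'$ of $[o,X_T]$, except with probability $e^{-u}$. ∎

## B Theorem 5.1: The Dichotomy

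### B.1 Exchanging time between two windows

Constants now depend on $n$ and $A$. The next lemma does not use hyperbolicity.

**Lemma B.1.** *If the reference is autonomous, $v=d(x,y)/T\ge v_0$, and $1+\log T\le u\le T$, then with probability at least $1-e^{-u}$,*

$$\tfrac v7|t-s|-Cvu\le d(X_s,X_t)\le13v|t-s|+Cvu\qquad\text{for all }s,t.\tag{7}$$

*Proof.* Work on the event of Lemma A.2. Since $\ell([0,T])^2\le v^2+e([0,T])/T$, inequality (5) gives, for large $v_0$,

$$v\le\ell([0,T])\le2v,\qquad e([0,T])\le CvT.$$

With (6), this proves (7) when $u>T/100$. Assume otherwise, and put $k_0=\lceil u\rceil+1$.

A *window* is an interval with integer ends. Let $m_I$ be the displacement over a window $I$ divided by $|I|$. Take non-overlapping windows $I=[s,s+k]$ and $J=[t,t+k]$ with $k\ge k_0$, and let $j=\lceil k/2\rceil$. By autonomy and the Chapman–Kolmogorov equation,

$$\mathbb E\,\frac{p_{k-j}(X_s,X_{s+k})\,p_{k+j}(X_t,X_{t+k})}{p_k(X_s,X_{s+k})\,p_k(X_t,X_{t+k})}=1 .$$

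Except with probability $T^3e^{-5u}\le e^{-u}/2$, all these ratios are at most $e^{5u}$. Lemma A.1 then gives $m_J^2\le6m_I^2+C(m_I+m_J+1)$, and therefore

$$m_J\le3m_I+C.\tag{8}$$

*Upper bound.* Let $k_0\le|J|\le T/6$. There are at least $T/(2|J|)$ windows of the same length that overlap neither $J$ nor each other. One has $m_I\le4v$, so $m_J\le13v$. Subdivision extends this to all $|J|\ge k_0$. A shorter window is a difference of two windows of lengths in $[k_0,2k_0]$, so its displacement is at most $39vk_0$.

*Lower bound.* Let $k_0\le|I|=k\le T/200$. Tile the complement of $I$ by windows of length $k$, leaving two shorter remainders. Together with $I$, the remainders have displacement at most $91vk\le vT/2$. Some tile therefore has $m_J\ge v/2$, and (8) gives $m_I\ge v/7$.

If $|I|>T/200$, then (4) gives $\ell(I)\ge v-C\sqrt v$. Hence $m_I^2\ge\ell(I)^2-e(I)/|I|\ge v^2/49$. Finally, (6) handles noninteger times. ∎

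Part (i) follows from (G1) after multiplying time by $v$.

### B.2 A loop with large area

**Lemma B.2.** *If $\mathcal M$ is not Gromov hyperbolic, then for arbitrarily large $h$ there are a closed curve $\alpha$ of length at most $66h$ and $1$-Lipschitz functions $f_1,f_2$ with $|\oint_\alpha f_1\,df_2|=h^2$.*

*Proof.* We use the standard truncation of a thick triangle. For a triangle $a_1a_2a_3$, let $h$ be the largest distance from a point of one side to the other two sides. It can be made arbitrarily large. Say it is attained at $o\in[a_1,a_2]$.

Let $l_i$ be the Gromov product at $a_i$, so that $l_i+l_j=d(a_i,a_j)$. The side opposite $a_i$ is at distance at least $l_i$ from $a_i$. Hence, for $t<l_i-h$, the points at distance $t$ from $a_i$ on its two sides can be joined by a crossbar of length at most $2h$.

If $t=d(a_i,o)<l_i-5h$ for $i=1$ or $2$, take the quadrilateral between the crossbars at $(t-3h)_+$ and $t+3h$. Otherwise, cut off each vertex by the crossbar at $(l_i-10h)_+$. In both cases the curve has length at most $66h$, and it meets the open ball $B(o,h)$ only along the diameter contained in $[a_1,a_2]$. Take $f_1=(h-d(o,\cdot))_+$ and $f_2=d(a_1,\cdot)$. ∎

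For any closed curve of length $l$, subtracting a constant from $f_1$ gives

$$\Big|\oint f_1\,df_2\Big|\le l^2.\tag{9}$$

### B.3 Proof of part (ii)

We move the initial point around $\alpha$. If all the resulting bridges were stable, neighboring routes would coincide most of the time, and they could not sweep out the area $h^2$.

Constants may now depend on $v$, but not on the large number $K$ chosen at the end. Set

$$T=\lceil66h/v\rceil,\quad\theta=K^{-2},\quad r=\theta\varepsilon^2T,\quad k=\lceil K/\varepsilon^2\rceil,\quad s=\lceil T/k\rceil,\quad\tau=\lceil r\rceil.$$

Then $s,\tau\ge\log T$. Divide $\alpha$ into $k$ arcs $\alpha_i$ of length at most $vs$, from $x_i$ to $x_{i+1}$, with indices modulo $k$. Choose $y$ at distance $3vT/2$ from $x_0$. Then $vT\le d(x_i,y)\le2vT$ for all $i$.

Suppose the conclusion fails for each pair $(x_i,y)$. Then there are sets $\Gamma_i$ such that, for every admissible $W$,

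$$R_W^{x_iy}\big(d_{\rm Haus}(X[0,T],\Gamma_i)\le r\big)\ge\tfrac34.\tag{10}$$

*Step 1: stability gives an exponential moment.* Let $O_i$ be the time spent at distance at least $2r$ from $\Gamma_i$. Choose $W$ equal to $\varepsilon$ within distance $r$ of $\Gamma_i$, and to $0$ at distance at least $2r$. The event in (10) forces $\int W=\varepsilon T$, while always $\int W\le\varepsilon(T-O_i)$. Since $R_W^{x_iy}$ has density proportional to $e^{-\int W}$,

$$\mathbb E_{R^{x_iy}}e^{\varepsilon O_i}\le\tfrac43.$$

*Step 2: transfer to the next bridge.* Apply (7) with $u=1+\log T$. Each bridge satisfies $d(X_0,X_s)\le Cs$ with probability $1-o(1)$. For $z$ within $Cs$ of $x_i$ or $x_{i+1}$, Lemma A.1 places both $p_s(x_i,z)$ and $p_s(x_{i+1},z)$ in $[e^{-Cs},e^{Cs}]$. Integrating against $p_{T-s}(z,y)$ gives $p_T(x_{i+1},y)\ge e^{-Cs}p_T(x_i,y)$.

On events after time $s$, the density of $R^{x_{i+1}y}$ with respect to $R^{x_iy}$ is

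$$\frac{p_s(x_{i+1},X_s)\,p_T(x_i,y)}{p_s(x_i,X_s)\,p_T(x_{i+1},y)}.$$

This is at most $e^{Cs}$ when $d(x_{i+1},X_s)\le Cs$. By Step 1 and Markov's inequality, $O_i\le C's/\varepsilon$ with $R^{x_{i+1}y}$-probability $1-o(1)$.

Using (10) with $W=0$, we can therefore select paths $\gamma_i$ from $x_i$ to $y$ that satisfy (7) and

$$d_{\rm Haus}(\gamma_i,\Gamma_i)\le r,\qquad O_i(\gamma_{i+1})\le Cs/\varepsilon .$$

*Step 3: count area.* Let $\hat\gamma_i$ be the geodesic polygon through $\gamma_i$ at times $0,\tau,2\tau,\dots,T$. Its edges have length at most $C\tau$.

Mark an interior vertex time $t$ if $\gamma_{i+1}$ comes within $2r$ of $\Gamma_i$ before the next vertex time. Then $\gamma_{i+1}(t)$ is within $C\tau$ of a vertex of $\hat\gamma_i$; join the two by a geodesic rung. Use $\alpha_i$ as the rung at time $0$, and the trivial rung at time $T$. At most $O_i(\gamma_{i+1})/\tau+1$ interior times are unmarked.

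Two consecutive rungs separated by time $g$, together with the arcs of the two polygons between their ends, form a closed curve. The lower bound in (7) controls the arc of $\hat\gamma_i$, whichever way it runs. The closed curve has length at most $C(g+\tau)$, or $C(g+\tau+s)$ for the first one. Moreover,

$$\sum(g+\tau)^2\le C\big(O_i(\gamma_{i+1})^2+\tau T\big).$$

As oriented chains, these closed curves add up to $\alpha_i+\hat\gamma_{i+1}-\hat\gamma_i$. By (9), the integral of $f_1\,df_2$ over this chain is at most $C(s^2/\varepsilon^2+\tau T)$ in absolute value. Summing over $i$ cancels the polygons and gives

$$h^2\le Ck\big(s^2/\varepsilon^2+\tau T\big)\le CT^2/K.$$

Since $T\le Ch$, this is false for large $K$. ∎

## C Theorem 5.2: Strong References

By Theorem 5.1(i), we may assume $T\ge D/v_0$. Constants depend on $\mathcal M$, the reference, and $\lambda_*$.

### C.1 Bridges of unconstrained duration

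Fix $\lambda_*<\lambda_2<\lambda_3<\lambda_0$. A limit of normalized Green functions gives $\varphi>0$ with $(\frac12\Delta+b\cdot\nabla-V+\lambda_3)\varphi=0$. Write $d=d(z,z')$. The elliptic Harnack inequality gives $\varphi(z)/\varphi(z')\le e^{C(1+d)}$. Since $\int p_t(z,\cdot)\varphi\le e^{-\lambda_3t}\varphi(z)$, inequality (1) yields

$$p_t(z,z')\le Ce^{-\lambda_3t}\varphi(z)/\varphi(z')\qquad(t\ge1).\tag{11}$$

Use (11) for $t\ge\max(1,d/K)$, with $K$ large, and Lemma A.1 with (1) for smaller $t$. Uniformly for $\lambda$ in any fixed interval $[\lambda_1,\lambda_2]$ and for $d\ge1$, we get $G_\lambda(z,z')\le Ce^{-d/C}\varphi(z)/\varphi(z')$. Hence

$$G_\lambda(z,z')\le e^{Cd},\qquad G_\lambda(z,z')G_\lambda(z',z)\le Ce^{-d/C}.\tag{12}$$

Lemma A.1 and (1) also give $G_\lambda(z,z')\ge e^{-C(1+d)}$ for all $d$.

For $\lambda\in[\lambda_1,\lambda_*]$ write $G=G_\lambda$. Let $Q_z^y$ be the diffusion with transition density $e^{\lambda t}p_t(z,z')G(z',y)/G(z,y)$. Outside $B(y,1)$ it is not killed, and its drift $b+\nabla\log G(\cdot,y)$ is bounded. Its lifetime $\zeta$ has density $e^{\lambda t}p_t(z,y)/G(z,y)$ and mean $m(z)=m_\lambda(z,y)$. Since $\mathbb Ee^{(\lambda_2-\lambda)\zeta}=G_{\lambda_2}/G_\lambda$,

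$$\mathbb E_z^y\zeta^2\le Cd(z,y)^2\qquad(d(z,y)\ge1).\tag{13}$$

In particular, $T\le CD$. Lemma A.2 settles bounded $D$, so assume that $D$ is large.

For $\lambda<-1$, Jensen's inequality and Lemma A.1 at time $k=\lceil D/4v_0\rceil$ give

$$(|\lambda|-1)\,m_\lambda(x,y)\le\log\frac{G_{-1}(x,y)}{G_\lambda(x,y)}\le|\lambda|(k+1)+CD,$$

with $C$ independent of $\lambda$. So $m_{\lambda_1}(x,y)\le D/v_0$ for a fixed $\lambda_1<\lambda_*$. By continuity, choose $\lambda\in[\lambda_1,\lambda_*]$ with $m_\lambda(x,y)=T$.

We use Ancona's inequality (Ancona, 1987; 1990). Under our hypotheses, uniformly for such $\lambda$,

$$G(z,z')\asymp G(z,o)\,G(o,z')\tag{14}$$

whenever $o$ is within a fixed distance of $[z,z']$ and the three points are at mutual distance at least $1$.

### C.2 The cost of fixing the duration

**Lemma C.1.** *With this choice of $\lambda$, we have $e^{\lambda T}p_T(x,y)\ge G(x,y)/(C\sqrt D)$.*

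*Proof. Step 1: $|m(z)-m(z')|\le C$ if $d(z,z')\le1$ and $d(z,y)\ge3$.* Fix a large $K$. By (13), we may assume $d(z,y)\ge3K$. Let $o_j\in[z,y]$ be at distance $jK$ from $z$. For $0\le j\le j_*=\lfloor d(z,y)/K\rfloor-2$, put

$$H_j=\{q:\ d(z,q)+d(z,y)-d(q,y)\ge(2j+1)K\}.$$

Let $\tau_j$ be the entrance time of $H_j$, and set $\tau_{j_*+1}=\zeta$.

For $q$ and $y$ outside $B(o_j,3)$, comparison with the expected occupation time of the ball gives

$$Q_q^y\big(\text{hit }B(o_j,1)\big)\asymp G(q,o_j)G(o_j,y)/G(q,y).$$

If $q\in\partial H_{j-1}$, then $[q,y]$ passes within $O(\delta)$ of $o_j$. By (14), the hitting probability is at least some $c_0>0$ independent of $K$. If $q\in\partial H_j$, then both $[q,y]$ and $[q,o_j]$ pass within $O(\delta)$ of $o'=o_{j+1/2}$. By (14), Harnack's inequality, and (12), the hitting probability is at most

$$CG(o',o_j)G(o_j,o')\le c_0/2$$

for large $K$.

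Thus, from anywhere on $\partial H_{j-1}$, the process hits $B(o_j,1)$ before $H_j$ with probability at least $c_0/2$. By Harnack's inequality, its entrance law in $H_j$ dominates $c_1>0$ times the entrance law from $o_j$. We can therefore couple the processes from $z$ and $z'$ so that their entrance points in $H_j$ differ with probability at most $(1-c_1)^j$.

Up to time $\tau_j$, the density of $Q_z^y$ with respect to $Q_z^{o_{j+1}}$ is bounded, by (14). So (13) gives $\|\tau_j\|_2\le C(j+1)$. The same holds from $z'$, and for $j=j_*+1$. The conditional mean of $\tau_{j+1}-\tau_j$ depends only on the entrance point in $H_j$. By Cauchy–Schwarz,

$$|m(z)-m(z')|\le C+C\sum_j(j+2)(1-c_1)^{j/2}\le C.$$

*Step 2: $\operatorname{Var}\zeta\le CD$ under $Q_x^y$.* The generator of $Q^y$ sends $m$ to $-1$. Step 1 and the interior gradient estimate give $\|\nabla m\|\le C$ outside $B(y,3)$. Stop the martingale $t+m(X_t)$ on reaching that ball. Its variance is at most $C\,\mathbb E\zeta\le CD$. The remaining lifetime has bounded second moment by (13).

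*Step 3: smoothing.* We use the classical device of extracting independent summands. Observe the process after successive independent durations, uniform on $[1,2]$. From $z\notin B(y,3)$, the joint density of the next duration and position is bounded below on $[1,2]\times B(z,1)$. With a fixed probability, the step can thus be declared *free*, meaning that its duration is uniform and independent of the new position.

If $\mathcal N$ steps are free, then $\zeta=Z+U_1+\dots+U_{\mathcal N}$, where the $U_i$ are independent uniform variables, independent of $(Z,\mathcal N)$. Bounded drift forces at least $D/C$ steps before $B(y,3)$ is reached, so $\mathcal N\ge D/C'$ with probability $1-o(1)$. Also $\mathcal N\le\zeta$. The variable $Z+\frac32\mathcal N=\mathbb E[\zeta\mid Z,\mathcal N]$ has mean $T$ and variance at most $CD$. With probability at least $1/2$, therefore,

$$D/C\le\mathcal N\le CD,\qquad|Z+\tfrac32\mathcal N-T|\le C\sqrt D.$$

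The local limit theorem for sums of uniform variables bounds the continuous density of $\zeta$ at $T$ below by $1/(C\sqrt D)$. ∎

### C.3 Proof of the theorem

For integers $s<t$, write $d=d(X_s,X_t)$. Call the pair *bad* if $t-s>K(d+u)$ or $d>K(t-s+u)$. For large $K$, a bad pair satisfies

$$e^{\lambda(t-s)}p_{t-s}(X_s,X_t)\le e^{-10u}G(X_s,X_t),$$

by (11) in the first case and Lemma A.1 in the second. By (1), $e^{\lambda t}p_t\le CG$ for $t\ge1$. For $j\le3$, the $j$-fold composition of $G$ at $(x,y)$ equals $G(x,y)\,\mathbb E\zeta^{j-1}/(j-1)!$, which is at most $CD^2G(x,y)$.

By Lemma C.1, a given pair is therefore bad with $R^{xy}$-probability at most $CD^{5/2}e^{-10u}$. Since $D\asymp T$ is large, no pair is bad except with probability $e^{-u}/2$. Now apply (6) and (G1). ∎

## D Theorem 5.3: Time-Dependent References

### D.1 A sharp Morse lemma for bounded excess

**Lemma D.1.** *Let $Y:[0,1]\to H$ be a finite-energy curve in a $\delta$-hyperbolic manifold, with length $\ell$ and endpoint distance $L$. Suppose $e(J)\le w^2(|J|+\kappa)$ whenever $|J|\ge\tau_*:=e^{-L/w}$. Put $\varrho=\delta(1+\log_2(1+\ell/\delta))$. Then*

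$$\operatorname{dev}(Y)\le\frac w2e^{-L/w}+\frac{w\kappa}2+3\varrho .$$

*Proof.* By (G3), the geodesic lies within $\varrho$ of $Y$. Let $Y_t$ be at distance $h+\varrho$ from the geodesic, and put $r=\varrho+w\kappa/4$. We must show $h\le w\tau_*/2+2r$, so assume $h>2r$.

The geodesic is connected, so one of its points is within $\varrho$ of both $Y[0,t]$ and $Y[t,1]$. This gives an interval $I\ni t$ whose end positions are within $2\varrho$ of each other and at least $h$ from $Y_t$. With $\tau=|I|$,

$$e(I)\ge4(h^2-\varrho^2)/\tau .$$

If $\tau<\tau_*$, monotonicity gives $4(h^2-\varrho^2)\le w^2(\tau_*+\kappa)^2$, which suffices.

Otherwise, grow $I=I_\tau$ to $I_1=[0,1]$. By (3),

$$F'(a)\le\frac1a\Big(\frac w2+\frac1{2w}\frac{d}{da}e(I_a)\Big).$$

Integrate by parts, using $F(\tau)\le2\varrho/\tau$, $F(1)=L$, and the hypothesis:

$$L\le\frac{2\varrho}\tau+w\log\frac1\tau+\frac w2+\frac{w^2\kappa-e(I)}{2w\tau}\le\frac{2r}\tau+w\log\frac1\tau+\frac w2-\frac{2(h^2-r^2)}{w\tau^2}.$$

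Set $\xi=2h/(w\tau)$ and $\eta=r/h<1/2$. Since $\log\xi\le\xi-1$,

$$\frac Lw-\log\frac w{2h}\le(1+\eta)\xi-\frac12-\frac{1-\eta^2}2\xi^2\le\frac\eta{1-\eta}\le2\eta .$$

Therefore $\frac w2e^{-L/w}\ge he^{-2\eta}\ge h-2r$. ∎

### D.2 Proof of the theorem

Multiply time by $N$ and distances by $\sqrt N/\sigma$. The condition on $\beta$ puts us in normalized units, with cost bound $A/\beta^2$. Apply Lemma A.2 and return to the original units. On its event, the polygon $Y$ with time step $1/N$ satisfies

$$e(I)\le\big(2A+C_0\beta(\ell(I)+\beta)\big)|I|\tag{15}$$

for every grid interval with $|I|\ge u/N$. In particular, $\ell([0,1])\le C_2S$.

Given such an $I$, choose grid intervals $I=I_0\subset\dots\subset I_m=[0,1]$ with $|I_{j+1}|\le2|I_j|$ and $m\le1+\log_2(1/|I|)$. By (4),

$$\ell(I_j)\le\ell(I_{j+1})+\sqrt{2e(I_{j+1})/|I_{j+1}|}.\tag{16}$$

By (15), each step down the chain increases $\sqrt{\ell+S}$ by at most $C\sqrt S$. Hence $\ell(I)\le CSu^2$, and every edge of $Y$ has length at most $CSu^3/N$. By (6), $X$ and $Y$ are within $CSu^3/N$ of each other.

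Now suppose also that $|I|\ge e^{-L_H/w}$, so that $m\le1+L_H/(w\log2)$. We show $e(I_j)\le w^2|I_j|$ by downward induction. If this holds for all larger indices, then (16) and $w^2\le(2+C_1)S^2$ give

$$\ell(I_j)\le C_2S+\sqrt2\,wm\le\big(C_2+3+\sqrt{4+2C_1}\big)S.$$

Choose $C_1$ with $C_0(C_2+4+\sqrt{4+2C_1})\le C_1$. Then (15) closes the induction.

Any interval $J$ lies in a grid interval of length between $u/N$ and $|J|+3u/N$. The excess of $Y$ is the sum of the nonnegative excesses of its two components. Thus $Y^H$ satisfies the hypothesis of Lemma D.1 with $\kappa=3u/N$, and its length is at most $C_2S$. ∎

## E Theorem 6.1: Exact Laws

Small-noise Brownian bridges satisfy a large deviation principle in the uniform topology, with rate $\frac12\int\|\dot\gamma\|^2-\frac12L^2$ (Hsu, 1990). By Varadhan's lemma, $R^{xy}$ concentrates as $\sigma\to0$ on the minimizers of

$$\int_0^1\big(\tfrac12\|\dot\gamma\|^2+V(t,\gamma_t)\big)dt .$$

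**Upper bounds.** Replacing part of a minimizer by a geodesic shows that $e(J)\le w^2|J|$ for all $J$. Its length therefore satisfies $\ell^2\le L^2+w^2$. In nonpositive curvature, comparison with a Euclidean ellipse gives

$$\operatorname{dev}(\gamma)\le\tfrac12\sqrt{\ell^2-L^2}.\tag{17}$$

This also bounds the distance from $[x,y]$ to the curve, because the curve projects onto the whole segment. Hence $\mathsf D(\mathbb R^n)\le w/2$. Lemma D.1 with $\kappa=0$ gives $\mathsf D(\mathbb H_c^n)\le\frac w2e^{-L/w}+O(c^{-1/2}\log c)$.

**Selecting a curve.** Let $w'<w$, and let $\gamma^*$ join $x$ to $y$ with $e(J)\le w'^2|J|$ for all $J$. Put

$$V_\eta(t,z)=\tfrac{w^2}2\min\big(1,d(z,\gamma^*_t)/\eta\big).$$

The minimizers for $V_\eta$ have bounded energy. By lower semicontinuity and Fatou's lemma, any uniform limit $\gamma$ as $\eta\to0$ satisfies

$$\int\|\dot\gamma\|^2+w^2\big|\{\gamma\ne\gamma^*\}\big|\le\int\|\dot\gamma^*\|^2 .$$

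On each component of $\{\gamma\ne\gamma^*\}$, the excess bound gives the strict reverse inequality. Elsewhere the velocities agree almost everywhere. So $\gamma=\gamma^*$, and $\mathsf D\ge\operatorname{dev}(\gamma^*)$.

**Extremal curves.** In $\mathbb R^n$, add a transverse velocity $w'$ on $[0,\frac12]$ and $-w'$ on $[\frac12,1]$ to the straight path. This curve is admissible and has deviation $w'/2$.

In $\mathbb H^n_c$, put $\tau=e^{-L/w'}$. Move along the geodesic line through $x$ and $y$ with signed velocity $w'\psi$, where

$$\psi(t)=\begin{cases}-1,&t<\tau/2,\\ 1+\max\big(0,\log(t/\tau)\big),&t\ge\tau/2.\end{cases}$$

The curve ends at $y$, after first retreating a distance $w'\tau/2$ behind $x$. It is admissible if $\psi$ has variance at most $1$ on every $[s,t]$. There are three cases.

- If $t\le\tau$, then $|\psi|=1$.
- If $s\ge\tau/2$, then $\psi$ is a $1$-Lipschitz function of the logarithm, whose variance on $[s,t]$ is $1-st\log^2(t/s)/(t-s)^2$.
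- If $s<\tau/2$ and $t>\tau$, then $\psi$ has mean $F=\log(t/\tau)\ge0$ and variance $1$ on $[0,t]$. On $[0,s]$ we have $(\psi-F)^2\ge1$. So the mean of $(\psi-F)^2$ on $[s,t]$ is at most $1$.

Letting $w'\uparrow w$ proves both formulas for $\mathsf D$.

**Autonomous costs with $L<w$.** Let $q$ lie on the line behind $x$, at distance $h<(w-L)^2/4w$. Take $V=\frac{w^2}2\min(1,d(\cdot,q)/\eta)$. Travel to $q$ at speed $w$, wait, and then travel to $y$ at speed $w$. This fits in unit time and costs at most $w(2h+L)<(L^2+w^2)/2$. Every path avoiding $B(q,\eta)$ costs at least $(L^2+w^2)/2$. Hence $\mathsf D_{\rm aut}(\mathbb H_c^n)\ge(w-L)^2/4w$ for every $c$.

**Autonomous costs with $L\ge w$.** Varying the time parametrization shows that $E=\frac12\|\dot\gamma\|^2-V(\gamma)$ is constant along a minimizer. Its speed is therefore bounded in terms of $L$ and $w$. Fix $\eta>0$. If $E\le\eta$, then $\ell^2\le w^2+2\eta\le L^2+2\eta$, and (17) gives $\operatorname{dev}(\gamma)\le\sqrt{\eta/2}$.

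Suppose $E>\eta$. Take an interval of small length $\tau$ and displacement $d$, and replace that part of $\gamma$ by a unit-speed geodesic. The new curve has duration $1-\tau+d$. Its kinetic and potential integrals $\mathcal K,\mathcal U$ satisfy $\mathcal K-\mathcal U=E+O(\tau)$, and their sum exceeds the minimal action by at most $Cd$. After linear reparametrization to unit duration, its action is

$$(1-\tau+d)\mathcal K+\frac{\mathcal U}{1-\tau+d}=\mathcal K+\mathcal U-(\tau-d)E+O(\tau^2).$$

Minimality gives $\eta\tau\le C(d+\tau^2)$, with $C$ depending only on $L$ and $w$. Thus $\gamma$ is bi-Lipschitz on intervals of a fixed length, with constants independent of $c$ and $V$. For large $c$, (G2) gives $\operatorname{dev}(\gamma)\le C_\eta c^{-1/2}$. Letting $c\to\infty$ and then $\eta\to0$ completes the proof. ∎
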